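# A Short Proof of the Homotopy Error Bound for Sparse Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Full conformal prediction asks for a fitted model at every candidate value of an unknown response. For $\ell_1$-regularized generalized linear models, Guha, Ndiaye and Huo (2023) replace this path of models by a piecewise linear one, and their main theorem bounds the resulting error. Their proof differentiates the exact path and integrates the derivative across changes of the active set. We give a short proof that never differentiates the path. Monotonicity of the optimality condition limits the speed of the predictions. Two nearby solutions are supported in a single active set, on which the predictions control the weights. The argument needs no implicit function theorem, piecewise smoothness or qualification condition. It also improves each factor $\sigma_{\max}/\sigma_{\min}^2$ in the bound to $1/\sigma_{\min}$.

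## 1 Introduction

A prediction is more useful when it comes with a measure of its uncertainty. From observations $(x_1,y_1),\dots,(x_n,y_n)$ and a new input $x_{n+1}$, conformal prediction (Vovk et al., 2005) builds a confidence set for $y_{n+1}$. It refits the model with the labels $y(z)=(y_1,\dots,y_n,z)$ and keeps the candidates $z$ whose residual is not unusually large. This requires a whole path $z\mapsto\beta^\star(z)$ of fitted weights.

For sparse generalized linear models, Guha et al. (2023) compute the weights to accuracy $\epsilon_{\rm tol}$ at estimated kinks $z_t$ of the path. They extrapolate linearly to obtain $\tilde\beta(z^+)$ at candidates $z^+\le z_t$. Their main theorem, the first theorem of their Section 5, states that

$$
\|\tilde\beta(z^+)-\beta^\star(z^+)\|\le\epsilon_{\rm tol}+\frac{L\nu_f}{\mu_f}\,|z^+-z_t|, \tag{1}
$$

where

$$
L=\frac{\sigma_{\max}(X_{A(z_t)})}{\sigma_{\min}^2(X_{A(z_t)})}+\sup_{z\in[z^+,z_t]}\frac{\sigma_{\max}(X_{A(z)})}{\sigma_{\min}^2(X_{A(z)})}.
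$$

Here $A(z)$ is the active set, and $\mu_f$ and $\nu_f$ measure the strong convexity and smoothness of the loss. Since the kinks are only estimated, the active set may change between $z^+$ and $z_t$.

**Contributions.** We give a simpler, self-contained proof of (1). The original argument shows that the path is unique, differentiates it by the implicit function theorem, bounds an inverse Hessian, and integrates. The integration needs the path to be absolutely continuous. For this the original relies on piecewise smoothness, which it states without proof.

We replace this chain by a direct comparison of two nearby solutions, in which a kink is treated like any other point. Only the optimality condition and the final triangle inequality are kept. The hypotheses are weaker, and each ratio in $L$ is reduced by the condition number of its matrix.

**Related Works.** The linear predictor follows Park and Hastie (2007). For the quadratic loss, Lei (2019) computes the path exactly and justifies its continuation through each kink, assuming that one variable changes at a time. Berk et al. (2022) obtain explicit Lipschitz constants for the Lasso that remain valid at kinks, and Smulansky et al. (2026) treat more general regularizers. Both use coderivatives and set-valued implicit function theorems. Hu et al. (2024) and Yang et al. (2026) study the predictions first and the weights second, as we do. They allow non-unique solutions and rely on variational analysis and polyhedral geometry.

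Our proof invokes none of these results, but its ingredients are known:

- Deriving stability from monotone optimality conditions is classical; see van de Geer and Wainwright (2015) or Bellec (2020).
- Shrinking an increment by convexity, so that a local expansion applies, is a standard device in M-estimation (Hjort and Pollard, 1993).
- The inclusion $A(w)\subset A(z)$ for $w$ near $z$ appears, for the Lasso, in Berk et al. (2022, Eq. (4.2)).
- Passing from pointwise to global Lipschitz bounds is standard; Robinson (2007) gives a set-valued version.

Our contribution is to show that these elementary facts suffice for (1), with a better constant.

**Notation.** The matrix $X\in\mathbb R^{(n+1)\times p}$ has rows $x_i^\top$ and columns $X_j$, and $X_A$ keeps the columns indexed by $A$. We write $\|\cdot\|$ for the Euclidean and operator norms. When $X_A$ has full column rank, we set $\kappa(A)=1/\sigma_{\min}(X_A)$, with $\kappa(\emptyset)=0$. This is the least nonnegative constant such that

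$$
\|d\|\le\kappa(A)\,\|Xd\|\qquad\text{whenever }\operatorname{supp}(d)\subset A. \tag{2}
$$

An empty active set also contributes $0$ to $L$. For a loss $f(y,q)$, the gradient in $q$ is $\partial_2f$. The Jacobians of this gradient in $y$ and in $q$ are $\partial_{2,1}f$ and $\partial_{2,2}f$.

## 2 Sparse Generalized Linear Models

Fix $\lambda>0$ and an interval $I=[z^+,z_t]$. Let $f$ be a nonnegative loss that is convex and differentiable in its second argument. For each $z\in I$, choose any minimizer

$$
\beta^\star(z)\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\ f(y(z),X\beta)+\lambda\|\beta\|_1. \tag{3}
$$

We write

$$
y^\star(z)=X\beta^\star(z),\qquad \zeta(z)=(y(z),y^\star(z)),\qquad g(z)=\partial_2f(\zeta(z)).
$$

The active set is $A(z)=\{j:\ |X_j^\top g(z)|=\lambda\}$.

### 2.1 Assumptions and Properties

We assume that there are constants $\mu_f>0$ and $\nu_f\ge0$ such that, for every $z\in I$:

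**(A1)** The matrix $X_{A(z)}$ has full column rank.

**(A2)** At the point $\xi=\zeta(z)$, the map $\partial_2f$ is differentiable and

$$
\partial_{2,2}f(\xi)\succeq\mu_f\,\mathrm{Id},\qquad\|\partial_{2,1}f(\xi)\|\le\nu_f. \tag{4}
$$

These are the rank condition and the two bounds used in the original proof. There the second derivatives of $f$ are also assumed continuous. A finite $\nu_f$ then always exists, because $\lambda\|\beta^\star(z)\|_1\le f(y(z),0)$ keeps the path bounded. We do not assume that the active set equals the support, or that it changes only finitely often.

We use optimality only through the following two facts.

**Lemma 1.** *For all $z,w\in I$, we have $\operatorname{supp}\beta^\star(z)\subset A(z)$ and*

$$
\langle y^\star(w)-y^\star(z),\ g(w)-g(z)\rangle\le0. \tag{5}
$$

## 3 Linearization of the Solution Path

We recall the approximation of Guha et al. (2023).

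**Corrector.** At $z_t$, a solver returns $\hat\beta(z_t)$ with $\|\hat\beta(z_t)-\beta^\star(z_t)\|\le\epsilon_{\rm tol}$. As in the original proof, the bounds (4) are also assumed at the point $\hat\zeta(z_t)=(y(z_t),X\hat\beta(z_t))$.

**Predictor.** Let $S$ be a set of variables such that $X_S$ has full column rank. The bound (1) concerns $S=A(z_t)$. Allowing any $S$ also covers an algorithm that has misidentified the active set.

Let $\hat D=\partial_{2,2}f(\hat\zeta(z_t))$, and let $\hat c$ be the last column of $\partial_{2,1}f(\hat\zeta(z_t))$. The plug-in slope $\hat\beta'$ is the vector supported in $S$ that solves

$$
X_S^\top(\hat DX\hat\beta'+\hat c)=0. \tag{6}
$$

This is the original formula $\hat\beta_S'=-(X_S^\top\hat DX_S)^{-1}X_S^\top\hat c$. The linearized weights are

$$
\tilde\beta(z^+)=\hat\beta(z_t)+(z^+-z_t)\,\hat\beta'.
$$

## 4 Theoretical Analysis

Measured by their predictions, the linearized path and the exact path both move at speed at most $\nu_f/\mu_f$. Inequality (2) converts this into a speed for the weights. The next two lemmas make this precise, and all proofs are in the appendices. We set $\bar\kappa=\max_{z\in I}\kappa(A(z))$, a maximum over finitely many sets.

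**Lemma 2.** *The slope satisfies $\|X\hat\beta'\|\le\nu_f/\mu_f$ and $\|\hat\beta'\|\le\kappa(S)\,\nu_f/\mu_f$.*

**Lemma 3.** *The exact path satisfies*

$$
\|y^\star(z^+)-y^\star(z_t)\|\le\frac{\nu_f}{\mu_f}|z^+-z_t|,\qquad
\|\beta^\star(z^+)-\beta^\star(z_t)\|\le\bar\kappa\,\frac{\nu_f}{\mu_f}|z^+-z_t|.
$$

Adding the two speeds gives the main theorem.

**Theorem 1.** *In the setting of Sections 2 and 3,*

$$
\|\tilde\beta(z^+)-\beta^\star(z^+)\|\le\epsilon_{\rm tol}+\frac{L_0\nu_f}{\mu_f}\,|z^+-z_t|,\qquad\text{where }L_0=\kappa(S)+\bar\kappa.
$$

*If $S=A(z_t)$, or more generally $S\subset A(z_t)$, then $L_0\le L$. In particular, (1) holds.*

The second theorem of Guha et al. (2023), on the gradient of the loss, follows with the same improvement. Its two extra hypotheses below are the ones their proof uses.

**Theorem 2.** *Let $\tilde\zeta(z^+)=(y(z^+),X\tilde\beta(z^+))$. Suppose also that $\|\partial_{2,2}f\|\le\nu_f$ on the segment from $\zeta(z^+)$ to $\tilde\zeta(z^+)$, and that $A$ contains the supports of $\beta^\star(z^+)$ and $\tilde\beta(z^+)$. Then*

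$$
\|\partial_2f(\zeta(z^+))-\partial_2f(\tilde\zeta(z^+))\|\le\nu_f\,\sigma_{\max}(X_A)\Big[\epsilon_{\rm tol}+\frac{L_0\nu_f}{\mu_f}|z^+-z_t|\Big].
$$

## 5 A Worked Example

This example is not used in the proofs. It illustrates the gain in the constant and shows why the intermediate active sets must enter the bound. Take $0<\delta<1$ and

$$
X=\begin{pmatrix}1&1\\ \delta&-\delta\end{pmatrix},\qquad y(z)=(2,z),\qquad f(y,q)=\tfrac12\|y-q\|^2,\qquad\lambda=1.
$$

Then $\mu_f=\nu_f=1$, and the singular values of $X$ are $\sqrt2$ and $\sqrt2\,\delta$. For $|z|\le\delta$, the optimality condition gives $\beta^\star(z)=\frac12(1+z/\delta,\,1-z/\delta)$. On $I=[-\delta,\delta]$, both bounds of Lemma 3 are therefore equalities.

Now take $z_t=2\delta$, $z^+=-2\delta$ and $\epsilon_{\rm tol}=0$. With $b=(1+2\delta^2)/(1+\delta^2)$, the solutions at these points are $(b,0)$ and $(0,b)$, with active sets $\{1\}$ and $\{2\}$. The predictor with $S=\{1\}$ keeps the second weight at zero, so its error exceeds $1$.

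Theorem 1 bounds this error by $2\sqrt2+4\delta$, whereas the right side of (1) exceeds $2\sqrt2/\delta$. Computing $\bar\kappa$ from the two endpoints alone would give at most $8\delta$, which is below the true error for small $\delta$.

## 6 Conclusion

The error bound of Guha, Ndiaye and Huo does not depend on the smoothness of the solution path or on the structure of its kinks. It follows from the monotonicity of the optimality condition and the fact that inactive variables stay inactive under small perturbations. Estimating the predictions before the weights also removes a condition number from the bound.

## A Proofs for Properties of the Paths

### A.1 Proof of Lemma 1

Minimality in each coordinate of (3) gives $-X^\top g(z)=\lambda v(z)$, where $|v_j(z)|\le1$, and $v_j(z)=\operatorname{sign}\beta_j^\star(z)$ whenever $\beta_j^\star(z)\ne0$. This proves the inclusion. The inner product in (5) equals

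$$
-\lambda\sum_{j}\big(\beta_j^\star(w)-\beta_j^\star(z)\big)\big(v_j(w)-v_j(z)\big).
$$

Each product in the sum is nonnegative, since the slopes of $|\cdot|$ are nondecreasing. ∎

### A.2 Proof of Lemma 2

Put $u=X\hat\beta'$. Taking the inner product of (6) with $\hat\beta_S'$ and using (4),

$$
\mu_f\|u\|^2\le\langle u,\hat Du\rangle=-\langle u,\hat c\rangle\le\nu_f\|u\|.
$$

This gives the first bound, and (2) gives the second. ∎

### A.3 Proof of Lemma 3

Fix $r>\nu_f/\mu_f$.

**Nearby predictions.** Let $z\in I$. We claim that, for all $w\in I$ close enough to $z$,

$$
\|y^\star(w)-y^\star(z)\|\le r|w-z|. \tag{7}
$$

Suppose that (7) fails at $w=z+h$. Shrink the vector $y^\star(w)-y^\star(z)$, keeping its direction, to a vector $a$ of length $r|h|$. The derivative of the convex function $f(y(w),\cdot)$ is nondecreasing along this direction. Together with (5), this gives

$$
\langle a,\partial_2f(y(w),y^\star(z)+a)\rangle\le\langle a,g(w)\rangle\le\langle a,g(z)\rangle.
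$$

Let $D=\partial_{2,2}f(\zeta(z))$, and let $c$ be the last column of $\partial_{2,1}f(\zeta(z))$. Expanding $\partial_2f$ at the fixed point $\zeta(z)$ and using (4), we obtain

$$
0\ge\langle a,\,Da+hc\rangle+o(h^2)\ge r(\mu_fr-\nu_f)\,h^2+o(h^2).
$$

The remainder is uniform over $\|a\|=r|h|$, by the definition of differentiability. Since $\mu_fr>\nu_f$, the inequality is impossible for small $h\ne0$. This proves (7).

**Nearby weights.** By (7) and (A2), $g$ is continuous at $z$. An index with $|X_j^\top g(z)|\ne\lambda$ therefore stays inactive near $z$, so $A(w)\subset A(z)$ for $w$ close to $z$. By Lemma 1, both $\beta^\star(w)$ and $\beta^\star(z)$ are then supported in $A(z)$. Hence (2) and (7) give, for all $w\in I$ close enough to $z$,

$$
\|\beta^\star(w)-\beta^\star(z)\|\le\bar\kappa\,r|w-z|. \tag{8}
$$

**The whole interval.** By (8), $\beta^\star$ is continuous on $I$. The set

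$$
T=\{z\in I:\ \|\beta^\star(z)-\beta^\star(z_t)\|\le\bar\kappa\,r\,(z_t-z)\}
$$

is thus closed, and it contains $z_t$. If $\min T>z^+$, then (8) at $z=\min T$ and the triangle inequality would put a slightly smaller point in $T$. So $z^+\in T$. Letting $r$ decrease to $\nu_f/\mu_f$ gives the bound on the weights. The same argument with (7) in place of (8) gives the bound on the predictions. ∎

## B Proofs for the Error Bounds

### B.1 Proof of Theorem 1

Write

$$
\tilde\beta(z^+)-\beta^\star(z^+)=\big[\hat\beta(z_t)-\beta^\star(z_t)\big]+(z^+-z_t)\,\hat\beta'+\big[\beta^\star(z_t)-\beta^\star(z^+)\big].
$$

The first term has norm at most $\epsilon_{\rm tol}$. Lemmas 2 and 3 bound the other two, which gives the stated inequality.

If $S\subset A(z_t)$, then $\kappa(S)\le\kappa(A(z_t))$ by (2). Moreover, $1/\sigma_{\min}(X_A)\le\sigma_{\max}(X_A)/\sigma_{\min}^2(X_A)$ for every nonempty active set $A$. Hence $L_0\le L$. ∎

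### B.2 Proof of Theorem 2

Put $d=\tilde\beta(z^+)-\beta^\star(z^+)$, which is supported in $A$. By the mean value inequality, the left side is at most $\nu_f\|Xd\|\le\nu_f\,\sigma_{\max}(X_A)\|d\|$. Theorem 1 bounds $\|d\|$. ∎
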